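# Avoiding exp(1/ε) Scaling in Agnostic Learning of Polytopes through Self-Updated Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Intersections of halfspaces are a basic test case for learning with noise. This paper studies their agnostic learning under the Gaussian distribution. Known algorithms whose error is nearly linear in the optimal error $\mathrm{opt}$ take time exponential in a power of $1/\epsilon$. We introduce *Self-Updated Voting* (`SU-VOTE`), which learns intersections of $m$ halfspaces in $\mathbb R^d$, under arbitrary label noise, to error $(1+\alpha)\,\mathrm{opt}+\epsilon$ in time $d^{\mathrm{poly}(\log(m/\epsilon),\,1/\alpha)}$. This is a quasi-polynomial approximation scheme, with a ratio that does not depend on $m$. Known statistical query lower bounds require powers of both $\log m$ and $1/\alpha$ in the exponent. The algorithm works in stages, like the self-updated sampler that Chen et al. [4] introduced for RLHF. Its analysis rests on a switching lemma for polyhedra in Gaussian space.

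## 1 Introduction

In agnostic learning, the labels are arbitrary and the learner competes with the best concept in a class. Under the Gaussian distribution, polynomial regression learns intersections of $m$ halfspaces to error $\mathrm{opt}+\epsilon$ in time $d^{\log m\cdot\mathrm{poly}(1/\epsilon)}$ [18, 20]. For that guarantee, statistical query (SQ) algorithms need a power of $1/\epsilon$ in the exponent even when $m=1$ [10].

For one halfspace, a small multiplicative loss removes the obstacle. Localization gives error $O(\mathrm{opt})+\epsilon$ in polynomial time [1]. Daniely [6] improved the factor to $1+\alpha$ for homogeneous halfspaces (see also [8]).

Much less is known for intersections. The algorithm of [7] has error $\mathrm{poly}(m)\cdot\mathrm{opt}^{c}$ for a constant $c<1$, and its running time is exponential in $\mathrm{poly}(m)$. The algorithm of [11] has error $m\cdot\tilde O(\mathrm{opt})+\epsilon$ and takes time $\mathrm{poly}(d)\,2^{\mathrm{poly}(m/\epsilon)}$. When $m$ and $1/\epsilon$ are polynomial in $d$, these bounds and that of regression are all $\exp(d^{\Omega(1)})$. Appendix A discusses further work. To our knowledge, the following question has been open.

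> **Can intersections of halfspaces be learned to error $O(\mathrm{opt})+\epsilon$ without exponential dependence on $m$ or $1/\epsilon$?**

We show that they can, with any constant ratio larger than one.

The design has a parallel in a different field. Chen et al. [4] observed that a fixed comparison sampler makes online RLHF pay exponentially in the reward range. Their algorithm `SE-POPO` asks for only modest progress against the current sampler and then replaces that sampler. We also proceed in stages, with one sampler for each test point and with $\log(1/\epsilon)$ in the role of the reward range. Our contributions are as follows.

- We prove that almost every point of a polyhedron is far from its boundary once polylogarithmically many directions are frozen. As a consequence, a local sampler either predicts almost optimally or can be improved along a low-dimensional subspace.
- We give a subroutine, `MENU`, that finds such subspaces from noisy labels.
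- We combine `MENU` with sampler updates to obtain `SU-VOTE`. The guarantee also covers arbitrary Boolean functions of $s$ polyhedra, in time $d^{\mathrm{poly}(s,\log(m/\epsilon),1/\alpha)}$.

## 2 Agnostic Learning Preliminaries

We write $\gamma$ for the standard Gaussian measure, $G$ and $\xi$ for fresh standard Gaussian vectors, and $\Pi_U$ for the orthogonal projection onto a subspace $U$.

**Assumption 2.1** (Gaussian marginal). Examples $(x,y)\in\mathbb R^d\times\{0,1\}$ are i.i.d., with $d\ge2$ and $x\sim\gamma$. The function $\eta(x)=\mathbb P(y=1\mid x)$ is arbitrary.

**Performance metric.** Let $\mathcal C_{s,m}$ consist of all functions $f=F(\mathbb 1_{K_1},\dots,\mathbb 1_{K_s})$, where $F:\{0,1\}^s\to\{0,1\}$ and each $K_l$ is an intersection of at most $m$ closed affine halfspaces. Intersections of halfspaces correspond to $s=1$. Put
$$\mathrm{err}(h)=\mathbb P(h(x)\ne y),\qquad \mathrm{opt}=\inf_{f\in\mathcal C_{s,m}}\mathrm{err}(f).$$
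We measure time in real arithmetic, with exact Gaussian sampling and eigendecomposition.

**Gaussian samplers.** A *sampler* $(H,a)$ is the distribution $N(a,H^{-1})$. Under $\mathbb P_{H,a}$, the point $x$ has this law and its label is drawn according to $\eta$. Define
$$q_H(a)=\mathbb E\,\eta(a+H^{-1/2}G),\qquad b_H(a)=\min\{q_H(a),1-q_H(a)\},$$
$$v_H(a)=\mathbb E\big[\eta(a+H^{-1/2}G)\,G\big]=H^{-1/2}\nabla q_H(a).$$
The sampler's *vote* is $\mathbb 1\{q_H(a)\ge1/2\}$. Its error under $\mathbb P_{H,a}$ is $b_H(a)$.

**Parameters.** Given $\alpha,\epsilon\in(0,1/2)$, let
$$R=\big\lceil C_0\,(s+\log(m/\epsilon)+1/\alpha)\big\rceil,$$
where $C_0$ is a sufficiently large universal constant. Thus $s\le R$ and $4sm\le e^R$, and we freely use that $R$ is large. Set
$$\sigma=R^{-20},\quad \tau=R^{-11},\quad \beta=R^8,\quad \rho=\sqrt{\beta/(1+\beta)},$$
$$J=R^4,\quad r=R^{31},\quad M=\lceil e^{4R^{35}}\rceil,\quad \zeta=e^{-R^{40}}.$$

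## 3 Learning with Self-Updated Samplers

### 3.1 The cause of exp(1/ε) scaling

Given a test point $x$, draw
$$a=(1-\sigma^2)x+\sigma\sqrt{1-\sigma^2}\,\xi. \tag{1}$$
The posterior of $x$ given $a$ is the sampler $(\sigma^{-2}I,a)$, and its vote is a natural prediction. The vote can be learned because smoothing damps Hermite coefficients of degree $k$ by $(1-\sigma^2)^{k/2}$.

Even for one halfspace through the origin with clean labels, this vote errs with probability of order $\sigma$. A fixed sampler would therefore need $\sigma\lesssim\epsilon$, which calls for degree about $\epsilon^{-2}$. Yet near a facet, precision is needed only along that facet's normal. High precision in a few directions is cheap. The difficulty is that these directions depend on $x$ and must be found from noisy labels.

### 3.2 Algorithm Design

We start from (1), with $\sigma=R^{-20}$, and sharpen the sampler in stages. Given $(H,a)$ and $x$, let
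$$g=H^{1/2}(x-a),\qquad g'=\rho g+\sqrt{1-\rho^2}\,\xi.$$
Under $\mathbb P_{H,a}$ both vectors are standard Gaussian. *Sharpening along $U$* means observing $\Pi_Ug'$. The resulting posterior of $x$ is the sampler
$$H^U=H^{1/2}(I+\beta\Pi_U)H^{1/2},\qquad a^U=a+\rho H^{-1/2}\Pi_Ug'. \tag{2}$$
For $U=\mathbb R^d$ we write $H^+=(1+\beta)H$. The *gain* of $U$ is
$$\Delta_U(H,a)=\mathbb E\,\big|q_{H^U}(a+\rho H^{-1/2}\Pi_UG)-q_H(a)\big|. \tag{3}$$

Our first lemma plays the role of the preference-to-reward reduction in [4]. It says that a sampler with no low-dimensional gain votes almost as well as any concept.

**Lemma 3.1** (Gain-to-error reduction). *Fix $f\in\mathcal C_{s,m}$. There is a set $\mathcal B$ with $\gamma(\mathcal B)\le2se^{-R}$ for which the following holds. For every $H\succeq\sigma^{-2}I$ there is a family $\mathcal W_H$ of at most $e^{R^4}$ subspaces, each of dimension at most $R^3$, such that for every $a$,*
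$$\Big(1-\frac1R\Big)b_H(a)\le \mathbb P_{H,a}(y\ne f(x))+\mathbb P_{H,a}(x\in\mathcal B)+e^{-R}+\max_{W\in\mathcal W_H}\Delta_W(H,a).$$

The set $\mathcal B$ does not depend on the sampler. The lemma therefore applies to samplers chosen adaptively from corrupted labels. This uniformity comes from a geometric fact. Call $x\in K$ *flat* if some subspace $W$ of dimension at most $R^2$ satisfies
$$x+\{z\in W^\perp:|z|\le\tau\}\subseteq K.$$

**Lemma 3.2** (Gaussian switching lemma). *If $K$ is an intersection of at most $m$ closed halfspaces, its non-flat points have Gaussian measure at most $2e^{-R}$.*

The radius $\tau$ is only polynomially small in $R$, while the exceptional set is exponentially small.

It remains to choose the subspaces. We can estimate $q_H$ only on average over $a$, so $H$ cannot depend on the test point in an unrestricted way. We offer each sampler a menu of $M$ subspaces. The possible precisions then form an $M$-ary tree of depth $J$, with at most $e^{5R^{39}}$ nodes. The estimates $\hat q$ and $\hat v$ used below are defined in Section 3.3, and each is built from fresh labeled examples.

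---

**Algorithm 1** `SU-VOTE`

*Descent of a point $x$.* Start at the root, with $H=\sigma^{-2}I$ and $a$ as in (1). At each node:

1. For every $U$ in the menu, compute $\hat\Delta_U$ from (3), replacing $q$ by $\hat q$ and the expectation by an average of $\lceil\zeta^{-2}\rceil$ draws.
2. Choose $U$ maximizing $\hat\Delta_U$, apply (2), and move to the corresponding child.

*Training.* Build $\hat q_H$ at the root. For $j=0,\dots,J-1$:

1. Descend $\lceil1/\zeta\rceil$ fresh points $x\sim\gamma$ independently to depth $j$.
2. At each node of depth $j$, with precision $H$, build $\hat v_{H^+}$. If at least $Mr$ points arrived, call `MENU` on their first $Mr$ centres. Otherwise call the node *starved* and give it $M$ copies of $\{0\}$.
3. For each $U$ in the menu, create a child with precision $H^U$ and build $\hat q_{H^U}$.

*Prediction.* Descend $x$ to depth $J$ and output $\mathbb 1\{\hat q_H(a)\ge1/2\}$.

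---

**Algorithm 2** `MENU`

*Input:* a precision $H$, a function $\hat v$, and centres $a_{kl}$ for $k\le M$, $l\le r$.

*Output:* the subspaces $U_k=\mathrm{span}\{\hat v(a_{kl}+\rho H^{-1/2}G_{kl}):l\le r\}$, with independent $G_{kl}\sim\gamma$.

---

### 3.3 Implementation from Samples

No training example is likely to resemble a draw from a given sampler. We compute votes through Hermite expansions instead.

**Lemma 3.3** (Vote estimation). *Suppose $2I\preceq H\preceq e^{R^5}I$, and at most $R^{35}$ eigenvalues of $H$ exceed $2R^{48}$. With $d^{O(R^{88})}$ examples and time, one can build functions $\hat q_H\in[0,1]$ and $\hat v_H$, with $|\hat v_H|\le1$, such that*
$$\mathbb E|\hat q_H(a)-q_H(a)|\le\zeta,\qquad \mathbb E|\hat v_H(a)-v_H(a)|\le\zeta.$$
*The expectations are over the examples and $a\sim N(0,I-H^{-1})$. Both functions can be evaluated in time $d^{O(R^{88})}$.*

An update adds a positive semidefinite matrix of rank at most $r$ to $H$ and multiplies its norm by at most $1+\beta$. Since $Jr=R^{35}$ and $\sigma^{-2}(1+\beta)^{J+1}\le e^{R^5}$, the lemma applies to $H$ and $H^+$ at every node.

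### 3.4 Theoretical Guarantees

Fix $f\in\mathcal C_{s,m}$ for the analysis. Call $(H,a)$ *active* if
$$b_H(a)\ge e^{-R}\quad\text{and}\quad\max_{W\in\mathcal W_H}\Delta_W(H,a)\ge b_H(a)/R.$$
Given $\hat v$, call it *accurate* if $\mathbb E\,|(\hat v-v_{H^+})(a+\rho H^{-1/2}G)|\le e^{-2R}$. We first state the guarantee for the subroutine.

**Theorem 3.4.** *Fix $H\succeq\sigma^{-2}I$, a function $\hat v$ with $|\hat v|\le1$, and any distribution $\mu$ of centres. Run `MENU` on i.i.d. centres from $\mu$, and draw $a\sim\mu$ independently. Except with probability $2e^{-R}$, if $(H,a)$ is active and accurate, then some $U$ in the menu satisfies*
$$\Delta_U(H,a)\ge b_H(a)/(2R).$$

Repeating this modest improvement over $J$ stages gives the main result.

**Theorem 3.5.** *Under Assumption 2.1, `SU-VOTE` uses $d^{O(R^{88})}$ examples and time, and its expected error is at most $(1+\alpha)\,\mathrm{opt}+\epsilon/3$. Consequently, for any $\delta\in(0,1/2)$, in time*
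$$d^{\,\mathrm{poly}(s,\ \log(m/\epsilon),\ 1/\alpha)}\cdot\mathrm{polylog}(1/\delta)$$
*one can find a deterministic hypothesis $h$, evaluable within the same bound, such that with probability at least $1-\delta$,*
$$\mathrm{err}(h)\le(1+\alpha)\,\mathrm{opt}+\epsilon.$$

**Remark 3.6.** For $m,1/\epsilon\le\mathrm{poly}(d)$ and $s,1/\alpha\le\mathrm{polylog}(d)$, the running time is $\exp(\mathrm{polylog}\,d)$. Since the excess error is at most $\alpha+\epsilon$, two known SQ lower bounds apply. Unless it makes $2^{d^{\Omega(1)}}$ queries, an SQ learner needs tolerance $d^{-\tilde\Omega(\log m)}$ for small constant excess error [17], and tolerance $d^{-\Omega(1/\alpha^2)}$ for excess error $O(\alpha)$ with one halfspace [10]. Both statements take $d$ large relative to the other parameters. In this sense, our exponent has the right dependence on $\log m$ and $1/\alpha$ up to a polynomial.

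## 4 Limitation & Conclusion

Self-updated samplers give a quasi-polynomial approximation scheme for agnostically learning polytopes. The result is theoretical: the exponent is very large and has not been optimized, and the hypothesis is improper. The proof also relies on the Gaussian marginal throughout. We leave open the extension to general log-concave marginals, and whether $\log(1/\epsilon)$ can be removed from the exponent.

## References

1. P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.
2. R. Barlow, F. Proschan. *Statistical Theory of Reliability and Life Testing*. 1975.
3. P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.
4. M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
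5. V. Chernozhukov, D. Chetverikov, K. Kato. Detailed proof of Nazarov's inequality. arXiv, 2017.
6. A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.
7. I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.
8. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
9. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.
10. I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
11. I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
12. I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
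13. I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
14. I. Diakonikolas, D. Kane, M. Ma, L. Ren, T. Tran. Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.
15. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
16. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
17. D. Hsu, C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. *COLT*, 2022.
18. A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
19. M. Kearns, Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *JCSS*, 1999.
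20. A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
21. M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
22. S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
23. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
24. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.
25. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
26. M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

## A Related Works

**Intersections of halfspaces.** Several recent results concern neighbouring models. Diakonikolas et al. [12] study reliable learning and learning from positive and imperfect unlabeled data. In the latter model they obtain dimension exponent $O(\log(m/\epsilon))$ for intersections. The work [14] learns intersections of a fixed number of quadratic thresholds in time quasi-polynomial in $1/\epsilon$, without label noise. Patel and Vempala [22] learn polyhedra with an inverse-polynomial margin in time $2^{\tilde O(\sqrt d)}$, also without label noise. Robust learning under general log-concave marginals, which our theorem does not cover, is studied in [13].

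**Sources of the techniques.** From [4] we take the general idea of updating a reference in stages, and our architecture resembles that work's: a subroutine that makes modest progress against a frozen sampler, a reduction from that progress measure to the true objective, and staged sampler updates. None of its theorems is used. Refining a Gaussian posterior by noisy observations is a form of stochastic localization [15]. Finding relevant subspaces from low-degree moments or smoothed gradients, and iterating this search, appear in [8, 9, 11]. Those works seek one global subspace, whereas ours vary with the test point. The potential $\sqrt{q(1-q)}$ comes from [19]. Lemma 3.2 is named by analogy with Håstad's switching lemma [16]. Its proof uses the degrees-of-freedom formula for polyhedral projections [21]. A similar combination of Stein's identity with a union bound over supports is used for the Lasso in [3].

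## B Supporting Lemmas

We use the following published facts.

- **(F1)** (Nazarov; see [5, 20].) For unit vectors $u_1,\dots,u_m$ and reals $c_i$, the variable $\min_i(c_i-\langle u_i,G\rangle)$ lies in any given interval of length $t$ with probability at most $t(\sqrt{2\log m}+2)$.
- **(F2)** [24] For smooth $Q$ with bounded gradient, $\mathbb E|Q(G)-\mathbb EQ(G)|\le\sqrt{\pi/2}\,\mathbb E|\nabla Q(G)|$.
- **(F3)** [26] If $\gamma(P)>0$, there is a coupling of $G\sim\gamma$ and $X\sim\gamma(\cdot\mid P)$ with $\mathbb E|G-X|^2\le2\log(1/\gamma(P))$.
- **(F4)** [25, 2] Marginals of log-concave functions are log-concave. A nonnegative variable with a log-concave density has standard deviation at most its mean.
- **(F5)** (Maurey; see [23].) The convex hull of $n$ vectors of norm at most $A$ contains a $t$-net of size at most $n^{\lceil A^2/t^2\rceil}$.

The next four lemmas are proved in Appendix H.

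**Lemma B.1.** *Condition on training, and descend a fresh example $(x,y)$.*

1. *Given all observations and choices up to a sampler $(H,a)$, the example has law $\mathbb P_{H,a}$.*
2. *Fix a node with precision $H$. The law of its centre $a$, restricted to the event of reaching that node, is at most $N(0,I-H^{-1})$ as a measure. For each fixed $U$, the same holds for $a+\rho H^{-1/2}\Pi_UG$, with $H^U$ in place of $H$.*

**Lemma B.2.** *Always $|v_H|\le1$. Fix $(H,a)$ with $b=b_H(a)\ge e^{-R}$, and let $V=v_{H^+}(a+\rho H^{-1/2}G)$. Then $\mathbb E|V|\le2Rb$. Moreover, for any subspaces $U$ and $W$, with $\Pi$ the projection onto $(U+W)\cap U^\perp$,*
$$\Delta_U\ge\Delta_W-\sqrt{\pi/2}\;R^4\,\mathbb E|\Pi V|.$$

**Lemma B.3.** *Let $\phi(q)=\sqrt{q(1-q)}$. If $\Delta_U(H,a)\ge b_H(a)/(4R)$, then under $\mathbb P_{H,a}$,*
$$\mathbb E\,\phi(q_{H^U}(a^U))\le e^{-1/(128R^2)}\phi(q_H(a)).$$

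**Lemma B.4.** *In any dimension, let $\ell_i(x)=h_i-\langle u_i,x\rangle$ be at most $m$ affine functions with $|u_i|=1$. Put $P_t=\{x:\ell_i(x)\ge t\ \forall i\}$. Suppose $\gamma(P_0)\ge e^{-2R^2}$, and every unit linear form has standard deviation at least $1/100$ under $\gamma(\cdot\mid P_0)$. Then $\gamma(P_\tau)\ge(1-1/e)\,\gamma(P_0)$.*

## C Proof of Theorem 3.4

Write $b(a)=b_H(a)$. Let $\pi(a)$ be the probability that one random menu entry $U$ has $\Delta_U(H,a)\ge b(a)/(2R)$, and put $\pi_0=e^{-3R^{35}}$. If $\pi(a)>\pi_0$, all $M$ entries fail with probability at most $e^{-M\pi_0}\le e^{-R}$.

For $W\in\mathcal W_H$, let $S_W$ be the set of accurate centres satisfying
$$b(a)\ge e^{-R},\qquad \Delta_W(H,a)\ge b(a)/R,\qquad \pi(a)\le\pi_0.$$
Since $|\mathcal W_H|\le e^{R^4}$, it suffices to show that $\mu(S_W)\le e^{-R-R^4}$ for every $W$. Suppose this fails for $S=S_W$.

**A sufficient condition.** Draw $a\sim\mu(\cdot\mid S)$ and put $\hat V=\hat v(a+\rho H^{-1/2}G)$. For a subspace $U$, let $\Pi$ be as in Lemma B.2. Its rank is at most $R^3$. Define
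$$Z=\mathbb E\frac{|\hat V|}{b(a)},\qquad Y(U)=\mathbb E\frac{|\Pi\hat V|}{b(a)}.$$
Accuracy and Lemma B.2 give $Z\le3R$.

Call $U$ *good* if $Y(U)\le R^{-5}/8$. For good $U$, Markov's inequality gives $\mathbb E_G|\Pi\hat V|\le b(a)R^{-5}/4$ on at least half of the mass of $S$. For those centres, accuracy gives $\mathbb E_G|\Pi V|\le b(a)R^{-5}/3$. Lemma B.2 then gives $\Delta_U\ge b(a)/(2R)$. Hence
$$\mathbb E[\pi(a)\mid a\in S]\ge\tfrac12\,\mathbb P(U\text{ is good}). \tag{4}$$

**The probability of a good subspace.** If $Z\le R^{-5}/8$, every $U$ is good. Otherwise, define a tilted law of $(a,G)$ whose density with respect to $\mu\otimes\gamma$ is
$$\frac{\mathbb 1_S(a)\,|\hat V|}{\mu(S)\,b(a)\,Z}\le e^{R+R^4}\cdot e^R\cdot8R^5\le e^{2R^4}.$$
Under this law let $\theta=\hat V/|\hat V|$ and $\Gamma=\mathbb E\,\theta\theta^\top$.

Suppose for the moment that $U$ is spanned by $r$ independent copies of $\theta$, with empirical second-moment matrix $\hat\Gamma$. Then $\Pi\hat\Gamma=0$ and $\mathbb E\|\Gamma-\hat\Gamma\|_F^2\le1/r$. Therefore
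$$Y(U)=Z\,\mathbb E_\theta|\Pi\theta|\le Z\sqrt{\mathrm{tr}\,\Pi(\Gamma-\hat\Gamma)}\le3R\sqrt{R^3\|\Gamma-\hat\Gamma\|_F}.$$
It follows that $\mathbb E\,Y(U)\le3R^{5/2}r^{-1/4}\le R^{-5}/16$, so $U$ is good with probability at least $1/2$.

Undoing the tilt on the $r$ draws shows that an actual menu entry is good with probability at least $\frac12e^{-2R^4r}=\frac12e^{-2R^{35}}$.

**Finishing up.** In both cases, (4) shows that the average of $\pi$ over $S$ is at least $\frac14e^{-2R^{35}}>\pi_0$. This contradicts the definition of $S$. ∎

## D Proof of Theorem 3.5

The resource bound follows from Lemma 3.3, since the tree size and all simulation counts are $e^{O(R^{40})}$.

Fix $f\in\mathcal C_{s,m}$ and descend a fresh example. Let $(H_j,a_j)$ be its sampler at depth $j$, and abbreviate $q_j=q_{H_j}(a_j)$ and $b_j=b_{H_j}(a_j)$. Let $\mathcal F_j$ be generated by the training and by the observations and choices leading to depth $j$. By Lemma B.1, $q_j=\mathbb P(y=1\mid\mathcal F_j)$. Thus $(q_j)$ is a martingale and $(b_j)$ is a supermartingale.

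**Bounding estimation errors.** Lemmas B.1 and 3.3 show that, for every node and every entry $U$ of its menu,
$$\mathbb E\big[\mathbb 1\{\text{node is reached}\}\,|\hat\Delta_U-\Delta_U|\big]\le3\zeta.$$
Here $2\zeta$ comes from the two vote estimates and $\zeta$ from the empirical average. Similarly, the quantity defining accuracy has expectation at most $\zeta$ on the event that the node is reached.

Apply Markov's inequality and sum over the tree. Except with probability $4\zeta e^{2R}e^{5R^{39}}\le e^{-R}$, every visited sampler of depth less than $J$ is accurate and all its estimated gains are within $e^{-2R}$ of the truth. The same summation gives
$$\mathbb E[\mathrm{err}]\le\mathbb E\,b_J+2\,\mathbb E|\hat q_{H_J}(a_J)-q_J|\le\mathbb E\,b_J+e^{-R}. \tag{5}$$

**Bounding starvation.** Given the tree up to depth $j$, the test descent and the $\lceil1/\zeta\rceil$ simulated descents are i.i.d. At each node, at most $Mr$ of them have fewer than $Mr$ companions. By exchangeability, the test point visits some starved node with probability at most $e^{5R^{39}}Mr\zeta\le e^{-R}$.

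**Bounding the active stages.** Call stage $j<J$ *productive* if its sampler is active and the chosen subspace has gain at least $b_j/(4R)$.

Condition on the tree up to depth $j$, the gradient estimates at that depth, and the nodes reached by all these descents. At a non-starved node, the centres passed to `MENU` and the test centre are then i.i.d. So Theorem 3.4 applies. For an active sampler, $b_j/(2R)-2e^{-2R}\ge b_j/(4R)$. Hence all active stages are productive, except with probability $(2J+2)e^{-R}$.

Let $\mathcal P$ be the event that all $J$ stages are productive. Whether a stage is productive is determined before its new observation is drawn. Iterating Lemma B.3 therefore gives
$$\mathbb E[\phi(q_J)\mathbb 1_{\mathcal P}]\le e^{-J/(128R^2)}\le e^{-2R}.$$
An active sampler has $\phi(q_J)\ge b_J\ge e^{-R}$. Thus the probability that $\mathcal P$ occurs and the last sampler is active is at most $e^{-R}$.

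Let $T$ be the first depth at which the sampler is inactive, with $T=\infty$ if there is none. We have shown
$$\mathbb P(T=\infty)\le(2J+3)e^{-R}. \tag{6}$$

**Finishing up.** At an inactive sampler, either $b_T<e^{-R}$, or every $W\in\mathcal W_{H_T}$ has gain below $b_T/R$. Using Lemma 3.1 in the second case, both cases give
$$(1-2/R)\,b_T\le\mathbb P(y\ne f(x)\mid\mathcal F_T)+\mathbb P(x\in\mathcal B\mid\mathcal F_T)+e^{-R}.$$
Optional stopping gives $\mathbb E\,b_J\le\mathbb E[b_T;\,T\le J]+\mathbb P(T=\infty)$. Together with (5) and (6),
$$\mathbb E[\mathrm{err}]\le\frac{\mathrm{err}(f)}{1-2/R}+O(R^4e^{-R})\le(1+\alpha)\,\mathrm{err}(f)+\epsilon/3.$$
The algorithm does not depend on $f$, so we may take the infimum over $f$.

For the second claim, draw all prediction-time randomness once and fix it. This yields a deterministic hypothesis with the same expected error. By Markov's inequality, its error exceeds that expectation by at most $\epsilon/3$ with probability at least $\epsilon/4$. Make $O(\epsilon^{-1}\log(1/\delta))$ independent runs, estimate every error to within $\epsilon/6$ on fresh examples, and return the best hypothesis. ∎

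## E Proof of Lemma 3.1

Let $\mathcal B$ be the union of the non-flat parts of $K_1,\dots,K_s$. Lemma 3.2 gives $\gamma(\mathcal B)\le2se^{-R}$.

Write the at most $sm$ constraints as $\ell_i(x)=h_i-\langle u_i,x\rangle\ge0$, with $|u_i|=1$. Put
$$\omega_i=|H^{-1/2}u_i|,\qquad \bar u_i=H^{-1/2}u_i/\omega_i,\qquad c_i=\ell_i(a)/\omega_i.$$
Then $\ell_i(x)=\omega_i(c_i-\langle\bar u_i,g\rangle)$, where $g=H^{1/2}(x-a)$. Let $\mathcal W_H$ consist of the spans of at most $R^3$ of the vectors $\bar u_i$. This family does not depend on $a$ and has size at most $(sm+1)^{R^3}\le e^{R^4}$.

**The relevant normals lie near one subspace.** Call $x$ *typical* if $|\langle\bar u_i,g\rangle|\le R$ for all $i$. Call $K_l$ *live* if it has a typical flat point. Call a constraint *relevant* if it belongs to a live polyhedron and $c_i\le R$.

Let $x^\circ$ be a typical flat point of $K_l$, with subspace $W_l$. For each relevant constraint of $K_l$,
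$$\tau\,|\Pi_{W_l^\perp}u_i|\le\ell_i(x^\circ)\le2R\,\omega_i.$$
Since $\|H^{-1/2}\|\le\sigma$, the vector $\bar u_i$ is within $2R\sigma/\tau=2R^{-8}$ of $H^{-1/2}W_l$. Summing these subspaces over the live $l$ gives a subspace $W_0$, of dimension at most $R^3$, within $2R^{-8}$ of every relevant $\bar u_i$.

Among the relevant projections $\Pi_{W_0}\bar u_i$, choose a basis of their span with maximum volume. By Cramer's rule, every other projection has coefficients in $[-1,1]$ in this basis. Let $W\in\mathcal W_H$ be spanned by the corresponding $\bar u_i$. Every relevant normal then satisfies
$$|\Pi_{W^\perp}\bar u_i|\le(R^3+1)\cdot2R^{-8}\le R^{-4}. \tag{7}$$

**Sharpening along $W$ usually determines $f$.** Work under $\mathbb P_{H,a}$ and put $\hat g=\rho\Pi_Wg'$. The vector $g-\hat g$ is centred Gaussian with covariance $\Pi_{W^\perp}+\Pi_W/(1+\beta)$. By (7), $\langle\bar u_i,g-\hat g\rangle$ has variance at most $2R^{-8}$ for each relevant $i$.

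Let $t=\sqrt2R^{-3}$. Let $\mathcal E$ be the event that $x$ is typical and $|\langle\bar u_i,g-\hat g\rangle|\le t$ for all relevant $i$. Then
$$\mathbb P(\mathcal E^c)\le4sm\,e^{-R^2/2}\le e^{-R}.$$

For live $l$, let $\psi_l(z)$ be the minimum of $c_i-\langle\bar u_i,z\rangle$ over the relevant constraints of $K_l$, with $\min\emptyset=+\infty$. Let $A$ be the event that $|\psi_l(\hat g)|>t$ for every live $l$. On $\mathcal E\setminus A$, some live $l$ has $|\psi_l(g)|\le2t$. By (F1),
$$\mathbb P(A^c)\le4st(\sqrt{2R}+2)+e^{-R}\le1/R.$$

Suppose $A$ and $\mathcal E$ hold and $x\notin\mathcal B$. If $K_l$ is live, its irrelevant constraints hold by typicality, so $x\in K_l$ exactly when $\psi_l(\hat g)>0$. If $K_l$ is not live, then $x\notin K_l$. On this event, therefore, $f(x)$ equals a function $\hat f$ of the observation $\Pi_Wg'$ alone.

**Comparing errors.** Put $q=q_H(a)$ and $q'=\mathbb P(y=1\mid\Pi_Wg')$, so that $\mathbb E|q'-q|=\Delta_W$. Given the observation, $\hat f$ errs with probability at least
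$$\min\{q',1-q'\}\ge b_H(a)-|q'-q|.$$
The event $A$ is also determined by the observation. Hence
$$\begin{aligned}\mathbb P(y\ne f(x))&\ge\mathbb P(y\ne\hat f,\,A)-\mathbb P(\mathcal E^c)-\mathbb P(x\in\mathcal B)\\&\ge(1-1/R)\,b_H(a)-\Delta_W-e^{-R}-\mathbb P(x\in\mathcal B).\end{aligned}$$
∎

## F Proof of Lemma 3.2

Assume $\gamma(K)>0$, since otherwise there is nothing to prove. Draw $x\sim\gamma$. If $x\in K$, we reveal information about it in steps.

A state consists of an affine subspace $E$ and a polyhedron $P\subseteq E\cap K$ with at most $m$ constraints. We maintain that, given the history, $x$ has law $\gamma_E(\cdot\mid P)$. Here $\gamma_E$ is the standard Gaussian on $E$, centred at the point of $E$ nearest the origin. Write $p=\gamma_E(P)$. Initially $(E,P)=(\mathbb R^d,K)$.

At each state, discard constraints that are constant on $E$, normalize the others to have unit gradient in $E$, and remove duplicates. Stop if none remain. Otherwise take one of two steps.

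- **Thin step.** If some unit linear form on $E$ has conditional standard deviation below $1/100$, reveal its value. (Use a measurably chosen least eigenvector of the conditional covariance.) Intersect $E$ and $P$ with the resulting hyperplane.
- **Facet step.** Otherwise let $t=\min_i\ell_i(x)$. If $t\ge\tau$, stop. If not, reveal $t$ and the minimizing index $i$, which is almost surely unique. Set $E'=E\cap\{\ell_i=t\}$ and $P'=E'\cap\{\ell_k\ge t\ \forall k\}$.

Both steps preserve the invariant. Each completed step lowers $\dim E$ by one. When the process stops, the ball of radius $\tau$ about $x$ in $E$ lies in $K$. It remains to bound the number of completed steps.

**A supermartingale.** Let $\varphi$ be the standard normal density. In a thin step, if the revealed coordinate $z$ has conditional density $k$, then $p'=p\,k(z)/\varphi(z)$. Therefore
$$\mathbb E[(p')^{-1/2}]=p^{-1/2}\int\sqrt{k\varphi}.$$
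The interval of radius $4/100$ about the mean of $k$ has $\varphi$-mass at most $1/16$. By Chebyshev's inequality, its complement has $k$-mass at most $1/16$. Applying Cauchy–Schwarz on each piece gives $\int\sqrt{k\varphi}\le1/2$.

In a facet step, let $k_i$ be the sub-probability density of the coordinate normal to constraint $i$, on the event that the process continues with index $i$. Again $p'=p\,k_i(z)/\varphi(z)$. Hence
$$\mathbb E[(p')^{-1/2};\,\text{continue}]=p^{-1/2}\sum_i\int\sqrt{k_i\varphi}\le p^{-1/2}\sum_i\Big(\int k_i\Big)^{1/2}\le\sqrt{m/p}.$$

Let $N_1$ and $N_2$ count the completed thin and facet steps. Define
$$X=2^{N_1}\,m^{-N_2/2}\,p^{-1/2},$$
and set $X=0$ if $x\notin K$ or after the process has stopped. The two calculations show that $X$ is a nonnegative supermartingale. Its initial mean is $\sqrt{\gamma(K)}\le1$. By Ville's inequality, $X\le e^R$ at every state, except with probability $e^{-R}$.

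**Counting steps.** At any state with $X\le e^R$ and $N_2\le R$,
$$p\ge e^{-2R}m^{-R}\ge e^{-2R^2},\qquad N_1\le\frac{R+R^2/2}{\log2}\le R^2-R.$$
By Lemma B.4, a facet step taken from such a state continues with conditional probability at most $1/e$. So the probability of completing $R$ facet steps from such states is at most $e^{-R}$.

Except with total probability $2e^{-R}$, either $x\notin K$ or the process stops with $\operatorname{codim}E\le R^2$. In the latter case $x$ is flat. ∎

## G Proof of Lemma 3.3

Work in an eigenbasis of $H$, with eigenvalues $\kappa_i\ge2$. Put $\rho_i=\sqrt{1-1/\kappa_i}$ and $z_i=a_i/\rho_i$, so that $z\sim\gamma$. Expand $\eta=\sum_{\mathbf n}\eta_{\mathbf n}h_{\mathbf n}$ in orthonormal Hermite polynomials. Mehler's formula gives
$$q_H(a)=\sum_{\mathbf n}\eta_{\mathbf n}\Big(\prod_i\rho_i^{n_i}\Big)h_{\mathbf n}(z).$$

Let $w(\mathbf n)=\sum_in_i/\kappa_i$ and $\mathcal A=\{\mathbf n:w(\mathbf n)\le3R^{40}\}$. Counting the small and large eigenvalues separately,
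$$|\mathcal A|\le(d+1)^{6R^{88}}\big(1+3R^{40}e^{R^5}\big)^{R^{35}}=d^{O(R^{88})}.$$
For $\mathbf n\in\mathcal A$, estimate $\eta_{\mathbf n}=\mathbb E[y\,h_{\mathbf n}(x)]$ by an average over $N$ examples. Each estimate has variance at most $1/N$. Set the other coefficients to zero, call the resulting series $\tilde q$, and put $\tilde v=H^{-1/2}\nabla\tilde q$.

Let $e_{\mathbf n}$ be the error in coefficient $\mathbf n$. By orthogonality,
$$\begin{aligned}\mathbb E_a\big[|\tilde q-q_H|^2+|\tilde v-v_H|^2\big]&=\sum_{\mathbf n}e_{\mathbf n}^2\Big(\prod_i\rho_i^{2n_i}\Big)\Big(1+\sum_i\frac{n_i}{\kappa_i-1}\Big)\\&\le\sum_{\mathbf n}e_{\mathbf n}^2\,e^{-w(\mathbf n)}(1+2w(\mathbf n)).\end{aligned}$$
Since $\sum\eta_{\mathbf n}^2\le1$, the expectation over the examples is at most
$$2|\mathcal A|/N+(1+6R^{40})e^{-3R^{40}}.$$
This is at most $\zeta^2$ for $N=\lceil4|\mathcal A|/\zeta^2\rceil$. Finally, project $\tilde q$ onto $[0,1]$ and $\tilde v$ onto the unit ball. Neither projection increases the error. ∎

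## H Proof of Auxiliary Lemmas

### H.1 Proof of Lemma B.1

Each subspace is chosen from earlier observations and independent randomness. Each new observation is a linear function of $x$ plus independent Gaussian noise. The first claim follows by induction from Gaussian conditioning, which gives (1) and (2).

For the second claim, run a descent that is forced along the path to the given node, using the same $x$ and the same observation noises. Its centre is a centred Gaussian vector and is the posterior mean of $x$. By the law of total variance, its covariance is $I-H^{-1}$. The actual and forced centres agree whenever the node is reached, which proves the domination. Appending one forced step along $U$ proves the last assertion. ∎

### H.2 Proof of Lemma B.2

For any sampler and any unit vector $u$, we have $\langle u,v_H\rangle\le\mathbb E|\langle u,G\rangle|\le1$. Also,
$$\langle u,v_H\rangle\le Rq_H+\mathbb E(\langle u,G\rangle-R)_+\le Rq_H+e^{-R^2/2}.$$
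Replacing $\eta$ by $1-\eta$ changes only the sign of $v_H$. Thus $|v_H|\le Rb_H+e^{-R^2/2}$.

Let $Q(g')=q_{H^+}(a+\rho H^{-1/2}g')=\mathbb P(y=1\mid g')$. By Jensen's inequality, $\mathbb E\min\{Q,1-Q\}\le b$. Hence $\mathbb E|V|\le Rb+e^{-R^2/2}\le2Rb$.

The chain rule gives $\nabla Q(G)=\sqrt\beta\,V=R^4V$. Put $Q_U=\mathbb E[Q(G)\mid\Pi_UG]$, so that $\Delta_U=\mathbb E|Q_U-\mathbb EQ|$. By Jensen's inequality and the triangle inequality,
$$\Delta_W\le\Delta_{U+W}\le\Delta_U+\mathbb E|Q_{U+W}-Q_U|.$$
Fix $\Pi_UG$ and apply (F2) on $(U+W)\cap U^\perp$. The gradient of $Q_{U+W}$ in these directions is a conditional expectation of $\Pi\nabla Q$. The last term is therefore at most $\sqrt{\pi/2}\,R^4\,\mathbb E|\Pi V|$. ∎

### H.3 Proof of Lemma B.3

Let $q=q_H(a)$ and $q'=q_{H^U}(a^U)$. We may assume $0<q<1$. Relative to the law of the observation, its conditional laws given $y=1$ and $y=0$ have densities $q'/q$ and $(1-q')/(1-q)$. Their total variation distance is
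$$\mathrm{TV}=\frac{\Delta_U}{2q(1-q)}\ge\frac1{8R}.$$
Their Hellinger affinity is $\mathbb E\phi(q')/\phi(q)$. By Cauchy–Schwarz, the affinity is at most $\sqrt{1-\mathrm{TV}^2}\le e^{-1/(128R^2)}$. ∎

### H.4 Proof of Lemma B.4

Let $\bar x$ be the mean of $\gamma(\cdot\mid P_0)$. By (F4), $\ell_i(\bar x)\ge1/100$ for all $i$. By (F3),
$$|\bar x|^2\le4R^2,\qquad\mathbb E\,\mathrm{dist}(G,P_0)^2\le4R^2.$$
Put $t=10^{-4}/R$, so that $\bar x$ is interior to $P_t$. Let $X$ be the point of $P_t$ nearest to $G$, and put $w=G-X$. The optimality conditions give $w=\sum_i\lambda_iu_i$, where $\lambda_i\ge0$ and $\lambda_i=0$ unless $\ell_i(X)=t$. We first bound $L=\mathbb E\|\lambda\|_1$.

**The face containing $X$ has small codimension.** The map $G\mapsto w$ is Lipschitz and piecewise affine. Almost everywhere, its Jacobian is $\Pi_S$, where $S$ is the span of the normals active at $X$. Also $w\in S$. With $k=\dim S$, Gaussian integration by parts gives
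$$\mathbb E\langle w,G\rangle=\mathbb Ek.$$
At most $m^j$ subspaces of dimension $j$ are spanned by normals. Each fixed such subspace $S'$ satisfies $\mathbb Ee^{|\Pi_{S'}G|^2/4}=2^{j/2}$. Since $4m\le e^R$,
$$\mathbb E\,e^{|\Pi_SG|^2/4-Rk}\le\sum_{j\ge0}\big(\sqrt2\,me^{-R}\big)^j\le2.$$
Jensen's inequality gives $\mathbb E|\Pi_SG|^2\le4R\,\mathbb Ek+3$. Now take expectations in
$$\langle w,G\rangle\le2R|w|^2+\frac{|\Pi_SG|^2}{8R}$$
and rearrange. We obtain
$$\mathbb E\langle w,G\rangle\le4R\,\mathbb E|w|^2+1. \tag{8}$$

**The multipliers are small.** For an active constraint, $\langle u_i,X-\bar x\rangle=\ell_i(\bar x)-t\ge1/200$. Therefore
$$\frac{\|\lambda\|_1}{200}\le\langle w,X-\bar x\rangle=\langle w,G\rangle-|w|^2-\langle w,\bar x\rangle\le\langle w,G\rangle+R^2. \tag{9}$$
In particular, $L$ is finite. If $X_0$ is the point of $P_0$ nearest to $G$, then
$$|G-X_0|^2\ge|w|^2+2\langle w,X-X_0\rangle\ge|w|^2-2t\|\lambda\|_1.$$
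So $\mathbb E|w|^2\le4R^2+2tL$. Combining this with (8) and (9),
$$L\le200\,(16R^3+8RtL+1+R^2).$$
Since $1600Rt=0.16$, we conclude that $L\le5000R^3$.

**From distance to measure.** With probability at least $1/2$, the vector $w$ lies in $10^4R^3\cdot\mathrm{conv}\{0,u_1,\dots,u_m\}$. By (F5), this set has a $(t/2)$-net of size $e^{O(R^9)}$. If $|w-z|\le t/2$, then $G-z\in P_{t/2}$. Hence some fixed $z$, with $|z|=O(R^3)$, satisfies
$$\mathbb P(G-z\in P_{t/2})\ge e^{-O(R^9)}.$$
The Gaussian shift formula and Cauchy–Schwarz bound the left side by $e^{|z|^2/2}\sqrt{\gamma(P_{t/2})}$. Thus $\gamma(P_{t/2})\ge e^{-O(R^9)}$.

Finally, (F4) shows that $u\mapsto\log\gamma(P_u)$ is concave. Therefore
$$\log\gamma(P_\tau)\ge\log\gamma(P_0)+\frac{2\tau}{t}\log\gamma(P_{t/2})\ge\log\gamma(P_0)-O(1/R).$$
For large $R$, this gives $\gamma(P_\tau)\ge(1-1/e)\,\gamma(P_0)$. ∎
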